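\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Pigeonhole Proof of the Polymatroidal Bound for Distributed Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the polymatroidal outer bound of Sadeghi, Arbabjolfaei, and Kim for distributed index coding, for any number of messages, any side information, and any link capacities. Earlier proofs analyze the conditional entropies of the server outputs under independent random messages. We instead fix the most frequent broadcast and read the required set function off the message tuples that produce it. Neither independence nor mutual information is used. Next, for three messages under exact recovery, we obtain the additional sum-rate inequality of the same authors by counting these tuples. Two linear codes then give the known three-message capacity regions for all link capacities.
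\end{abstract}

\section{Introduction}\label{sec:intro}

Index coding asks how much a sender must broadcast when every receiver already knows some of the messages \cite{BK}. In its \emph{distributed} version, introduced by Ong, Ho, and Lim \cite{OHL}, there are several senders, each holding part of the data. Sadeghi, Arbabjolfaei, and Kim \cite{SAK} formulated the general problem, with one server for each nonempty set of messages, and extended to it the polymatroidal outer bound for a single server \cite{ABKSW}. Liu, Sadeghi, Arbabjolfaei, and Kim later refined this bound \cite{LSAK17,LSAK20}. The shortest proof known to us is the one sketched in \cite{ABKSW} and carried out, in more general settings, in \cite{SAK,LSAK20}. It draws the messages independently and studies the entropy of the broadcast given a variable set of messages.

In this paper, we prove \cite[Theorem~1]{SAK} in full by looking at a single broadcast. The pigeonhole principle gives a large set $F$ of message tuples with the same broadcast, and one formula turns the uniform distribution on $F$ into the required set function. Next, we turn to three messages under exact recovery. Counting the elements of $F$ replaces the chain of information inequalities in \cite[Appendix~B]{SAK}, and Hall's theorem gives the matching inner bounds.

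The ingredients have earlier sources. Message tuples with a common broadcast form an independent set in the confusion graph of Alon et al.\ \cite{AHLSW}. Riis \cite{Riis} used the entropy of a uniform point of such a set to study guessing games and related it to the length of index codes. Mazumdar \cite{Maz} and Arbabjolfaei and Kim \cite{AK} developed the duality between these sets, viewed as storage codes, and single-server index codes, and \cite{AK} notes that converse results transfer across it. Our formula is the classical dual of a polymatroid \cite{McD}. The contribution here is to combine these ideas into a direct proof of the distributed bound. None of the results just mentioned is assumed.

We write $[n]=\{1,\ldots,n\}$ and let $N$ be the family of its nonempty subsets. For a tuple $x$, we write $x(S)=(x_j,\ j\in S)$. Logarithms are to base $2$.

\section{System Model and Problem Setup}\label{sec:model}

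We use the model of \cite{SAK}. Message $j\in[n]$ is a string $x_j\in\{0,1\}^{t_j}$. Receiver $j$ wants $x_j$ and knows $x(A_j)$, where $A_j\subseteq[n]\setminus\{j\}$. The remaining messages are indexed by $B_j=[n]\setminus(A_j\cup\{j\})$. The side information graph $G$ has an edge $i\to j$ whenever $i\in A_j$. An instance is written as a list of terms $(j|A_j)$, such as $(1);(2|3);(3|2)$.

Server $J\in N$ has a link of capacity $C_J\ge0$, over which it sends a function $y_J\in\{0,1\}^{u_J}$ of $x(J)$ to all receivers. We call $y=(y_J,\ J\in N)$ the \emph{broadcast}. As in \cite{SAK}, recovery is exact: for every message tuple, receiver $j$ must compute $x_j$ from $y$ and $x(A_j)$. Decoding errors are considered only in Remark~\ref{rem:errors}.

A nonnegative tuple $(\mathbf R,\mathbf C)$ is \emph{achievable} if some code and some positive integer $r$ satisfy
\begin{align}\label{eq:ach}
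rR_j\le t_j,\quad u_J\le rC_J,\qquad j\in[n],\ J\in N.
\end{align}
Fixing $\mathbf C$ and taking the closure of the achievable $\mathbf R$ gives the capacity region. The total capacity of the servers that meet $T\subseteq[n]$ is denoted by
\begin{align*}
c(T)=\sum_{J:\,J\cap T\ne\emptyset}C_J.
\end{align*}

Besides the chain rule, we use the following textbook facts about entropy. A uniform point of a set $F$ has entropy $\log|F|$. The conditional entropy of a $t$-bit string is at most $t$, and it is zero if the conditioning variables determine the string. Finally, every random tuple $X$ with finitely many values satisfies Shannon's inequality (see, for example, \cite{Fuj})
\begin{multline}\label{eq:shannon}
H(X(U\cup V))+H(X(U\cap V))\\ \le H(X(U))+H(X(V)).
\end{multline}

\section{Outer Bounds}\label{sec:outer}

In this section, we state the bounds and compare their proofs with the earlier ones. We begin with \cite[Theorem~1]{SAK}, making explicit the intersection of $B_j$ with $T$ that is implicit there.

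\begin{theorem}\label{thm:pm}
Let $(\mathbf R,\mathbf C)$ be achievable. For each $T\in N$ there is a real function $f_T$ on the subsets of $T$ with
\begin{align}\label{eq:rate}
R_j\le f_T\big((B_j\cap T)\cup\{j\}\big)-f_T(B_j\cap T),\quad j\in T,
\end{align}
and with the following properties:
\begin{enumerate}
\item $f_T(\emptyset)=0$;
\item $f_T(T)=c(T)$;
\item $f_T(A)\le f_T(B)$ whenever $A\subseteq B\subseteq T$;
\item $f_T(A\cup B)+f_T(A\cap B)\le f_T(A)+f_T(B)$ whenever $A,B\subseteq T$.
\end{enumerate}
\end{theorem}

The whole proof is Appendix~\ref{app:pm}. To see what it saves, recall that the earlier proofs take independent uniform messages $X_j$, with broadcast $Y$, and use a multiple of
\begin{align*}
g(S)=H(Y\mid X(T\setminus S)).
\end{align*}
That argument is not long, but it needs two derivations, each relying on independence. The first obtains \eqref{eq:rate} by expanding $I(X_j;Y\mid X(A_j\cap T))$ in two ways. The second shows that $g$ is submodular, which can fail for dependent messages (take $Y=X_1=X_2$).

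In our proof, the broadcast is a constant and both derivations disappear. Property~4) is \eqref{eq:shannon} itself, and \eqref{eq:rate} says that $x_j$ is a function of the side information. The usual bound on $H(Y)$ becomes the pigeonhole step, and the rescaling needed for 2) becomes a choice of weights. The two constructions are related by the identity
\begin{align*}
g(S)=\sum_{j\in S}t_j+H(X(T\setminus S)\mid Y)-H(X(T)\mid Y),
\end{align*}
which shows that $g$ is the average, over all broadcasts, of expressions of the form \eqref{eq:f} with $w_j=t_j$. The point is that one term of this average already suffices.

\begin{example}
For $(1);(2|3);(3|2)$ with one-bit messages and $r=1$, let $C_{\{1,2,3\}}=2$ be the only nonzero capacity and send $(x_1,x_2\oplus x_3)$. For $T=[3]$, the zero broadcast gives $F=\{(0,0,0),(0,1,1)\}$. Formula \eqref{eq:f} then yields $f_T(S)=|S|-1$ if $\{2,3\}\subseteq S$, and $f_T(S)=|S|$ otherwise.
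\end{example}

\begin{remark}\label{rem:errors}
Suppose that all receivers decode correctly on only a fraction $p>0$ of the message tuples, and put $\delta=\frac1r\log\frac1p$. In Appendix~\ref{app:pm}, fix the messages outside $T$ at values for which this fraction is still at least $p$, and apply the pigeonhole principle to the correctly decoded tuples. The proof then goes through with $c(T)+\delta$ in place of $c(T)$. If $\delta\to0$ along a sequence of codes satisfying \eqref{eq:ach}, the functions $f_T$ are bounded, and any limit point satisfies Theorem~\ref{thm:pm}. Thus the theorem also holds for vanishing error probability, and even for error probability bounded away from one as $r\to\infty$. Fano's inequality is not needed.
\end{remark}

The other two outer bounds of \cite{SAK} follow from the pigeonhole step with no entropy at all (see Appendix~\ref{app:count}). The first is the maximal acyclic induced subgraph bound.

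\begin{corollary}\label{cor:mais}
If $(\mathbf R,\mathbf C)$ is achievable and $S\in N$ induces an acyclic subgraph of $G$, then
\begin{align}\label{eq:mais}
\sum_{j\in S}R_j\le c(S).
\end{align}
In particular, the sum is at most $c(T)$ for every $T\supseteq S$.
\end{corollary}

\begin{proposition}\label{prop:sum}
Let $n=3$ and $A_1=\emptyset$. If $(\mathbf R,\mathbf C)$ is achievable with exact recovery, then
\begin{align}\label{eq:sum}
R_1+R_2+R_3\le c([3])+C_{\{2,3\}}+C_{\{1,2,3\}}.
\end{align}
\end{proposition}

With unit capacities, \eqref{eq:sum} is the bound $R_1+R_2+R_3\le9$ of \cite{SAK}. For an entropy proof of a more general inequality, see \cite[Theorem~2]{LSAK17}. Our proof uses the cut-and-paste argument of communication complexity \cite{KN}.

\section{Inner Bounds}\label{sec:inner}

In this section, we record that the two counting bounds are tight for three messages. Call a three-message problem \emph{exceptional} if, after relabeling, $A_1=\emptyset$, $3\in A_2$, and $2\in A_3$.

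\begin{proposition}\label{prop:three}
Let $n=3$, let $\mathbf C$ be arbitrary, and require exact recovery. The capacity region consists of the $\mathbf R\ge0$ that satisfy \eqref{eq:mais} for all acyclic $S$ and, if the problem is exceptional, also \eqref{eq:sum}.
\end{proposition}

These regions were found in \cite{SAK} by composite coding. They are tabulated there for unit capacities, and tightness for general capacities is stated without details. Appendix~\ref{app:three} covers all instances with two linear codes. The first is a linear form of the scheme of \cite{SAK} in which each receiver decodes every message it does not know. The second adds parts of two messages and otherwise only routes.

\section{Conclusion}\label{sec:conclusion}

We derived the outer bounds of \cite{SAK} from the message tuples that share the most frequent broadcast. The entropy of a uniform point of this set gives the polymatroidal bound, and its size gives the other two bounds. A natural question is whether the finer bounds of \cite{LSAK20}, which keep track of separate groups of servers, can be obtained in a similar way.

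\appendices

\section{Proof of Theorem~\ref{thm:pm}}\label{app:pm}

Fix $T\in N$ and a code satisfying \eqref{eq:ach}, and set the messages outside $T$ to zero. Servers disjoint from $T$ now send constants, so at most $2^{rc(T)}$ broadcasts occur. By the pigeonhole principle, some set $F$ of values of $x(T)$ with a common broadcast satisfies
\begin{align}\label{eq:pigeon}
\sum_{j\in T}t_j\le rc(T)+\log|F|.
\end{align}
Choose real numbers $w_j\ge t_j$, $j\in T$, whose sum is the right-hand side of \eqref{eq:pigeon}. Let $X$ be uniform on $F$, and define
\begin{align}\label{eq:f}
rf_T(S)=\sum_{j\in S}w_j+H(X(T\setminus S))-\log|F|.
\end{align}
Substituting $S=\emptyset$ and $S=T$ gives 1) and 2). Property 4) is \eqref{eq:shannon} for $T\setminus A$ and $T\setminus B$, as the other terms cancel. For $j\in T\setminus S$, the chain rule gives
\begin{multline}\label{eq:incr}
rf_T(S\cup\{j\})-rf_T(S)\\
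=w_j-H\big(X_j\mid X(T\setminus(S\cup\{j\}))\big).
\end{multline}
The entropy in \eqref{eq:incr} is at most $t_j\le w_j$, which gives 3). For $S=B_j\cap T$ it equals $H(X_j\mid X(A_j\cap T))$, and this is zero because all other inputs of receiver $j$ are constant on $F$. Then \eqref{eq:incr} equals $w_j\ge t_j\ge rR_j$, which is \eqref{eq:rate}. \hfill$\blacksquare$

\section{Proofs of Corollary~\ref{cor:mais} and Proposition~\ref{prop:sum}}\label{app:count}

Both proofs bound $|F|$ in \eqref{eq:pigeon}.

For Corollary~\ref{cor:mais}, take $T=S$ and order $S$ so that the elements of $A_j\cap S$ precede $j$. On $F$, each coordinate is then a function of the earlier ones. Hence $|F|=1$, and \eqref{eq:pigeon} gives \eqref{eq:mais}.

For Proposition~\ref{prop:sum}, take $T=[3]$ and let $y$ be the common broadcast of $F$. Receiver 1 sees only $y$, so all tuples in $F$ have the same first coordinate $a$. Since receiver 3 decodes, a tuple in $F$ is then determined by its second coordinate.

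Fix $(a,b_0,d_0)\in F$. For each $(a,b,d)\in F$, run the code on $(a,b,d_0)$. A server without message 3 cannot tell this tuple from $(a,b,d)$, and a server without message 2 cannot tell it from $(a,b_0,d_0)$. So the broadcast agrees with $y$ except possibly at servers $\{2,3\}$ and $\{1,2,3\}$. Receiver 2 recovers $b$, and its side information is part of the fixed pair $(a,d_0)$. The outputs of these two servers therefore determine $b$, so that
\begin{align*}
\log|F|\le u_{\{2,3\}}+u_{\{1,2,3\}}.
\end{align*}
Together with \eqref{eq:ach} and \eqref{eq:pigeon}, this gives \eqref{eq:sum}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

Only achievability remains. Let $\mathbf R$ satisfy the stated inequalities and let $0<\epsilon<1$. For large $r$, the integers $\lfloor(1-\epsilon)rR_j\rfloor$ and $\lfloor rC_J\rfloor$ satisfy them too, since an inequality with right-hand side zero has left-hand side zero. By scaling and closure, we may thus assume that $\mathbf R$ and $\mathbf C$ are integral. Let message $j$ consist of $R_j$ symbols of $\mathbb F_{2^s}$, and give server $J$ exactly $C_J$ slots of one symbol each.

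A slot is \emph{eligible} for a symbol if its server can compute that symbol. By Hall's theorem \cite{Hall}, a collection of symbols can be matched to distinct eligible slots if, for every $k$, any $k$ of them have at least $k$ eligible slots between them.

\emph{Nonexceptional problems.} Each set $D_j=[3]\setminus A_j$ is acyclic. Indeed, no cycle within $D_j$ can pass through $j$, and a cycle within $D_j$ avoiding $j$ would make the problem exceptional. So \eqref{eq:mais} holds for all subsets of $D_j$, and the symbols of $x(D_j)$ can be matched to slots.

We now use the determinant argument of linear network coding \cite{KM}. Let every slot carry a linear combination, with indeterminate coefficients, of the symbols at its server. For each $j$, consider the square matrix of coefficients of the symbols of $x(D_j)$ in their matched slots. Its entries are distinct indeterminates or zeros, and the matching contributes a monomial to its determinant. Hence the product of the three determinants is a nonzero polynomial, and for large $s$ it takes a nonzero value over $\mathbb F_{2^s}$. With these coefficients, receiver $j$ subtracts its side information and solves for $x(D_j)$.

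\emph{Exceptional problems.} Abbreviate $c(\{2,3\})$ to $c(23)$, and so on. The inequalities \eqref{eq:mais} are
\begin{align}\label{eq:exc}
R_j\le c(j),\quad R_1+R_i\le c(1i),\qquad j\in[3],\ i=2,3.
\end{align}
Put $E=C_{\{2,3\}}+C_{\{1,2,3\}}$ and
\begin{align*}
m=\max\{0,\ &R_2+R_3-c(23),\\ &R_1+R_2+R_3-c(123)\}.
\end{align*}
By \eqref{eq:exc}, $m\le\min\{R_2,R_3\}$. Let $z$ be the componentwise sum of the first $m$ symbols of $x_2$ and of $x_3$, and let $x_2'$ and $x_3'$ be the remaining symbols. Every receiver can decode from the four blocks $x_1,x_2',x_3',z$, so it is enough to match their symbols to slots.

It suffices to check Hall's condition for unions of blocks. A server that can compute $z$ holds both $x_2$ and $x_3$, so we may add $z$ to any union containing $x_2'$ or $x_3'$. The resulting conditions are \eqref{eq:exc} and
\begin{gather}
R_2+R_3-m\le c(23),\label{eq:h1}\\
R_1+R_2+R_3-m\le c(123),\label{eq:h2}\\
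m\le E,\label{eq:h3}\\
R_1+m\le c(1)+C_{\{2,3\}}.\label{eq:h4}
\end{gather}
The definition of $m$ gives \eqref{eq:h1} and \eqref{eq:h2}. Inequality \eqref{eq:h3} follows from \eqref{eq:sum} and $R_2+R_3\le c(2)+c(3)=c(23)+E$. For \eqref{eq:h4}, the three possible values of $R_1+m$ are bounded, by \eqref{eq:sum} and \eqref{eq:exc}, as follows:
\begin{align*}
R_1&\le c(1),\\
R_1+R_2+R_3-c(23)&\le C_{\{1\}}+E,\\
2R_1+R_2+R_3-c(123)&\le c(12)+c(13)-c(123).
\end{align*}
The first two right-hand sides are at most $c(1)+C_{\{2,3\}}$, and the third equals it. \hfill$\blacksquare$

\end{document}
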